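# A smoothness threshold for separating peer influence from latent homophily in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbors behave alike both because they influence one another and because similar units form ties. McFowland and Shalizi separated the two in block models and in latent space models with a known link function. They conjectured that this is possible for a wider class of well-behaved graphons. We determine how smooth the graphon must be when the exposure is the share of treated neighbors. The network has $n$ units and degrees of order $d$. Its graphon is an unknown $\alpha$-Hölder function of $q$-dimensional hidden positions, which confound the outcome through an arbitrary bounded function. For $d\le n^{2/q}$ and $\alpha>2$, a weighting estimator attains the error $\sqrt{d/n}+d^{1-\alpha/2}$ up to logarithms, and we prove a matching lower bound. For polynomially growing degrees in this range, uniformly consistent estimation is possible when $\alpha>2$ and impossible when $\alpha<2$.

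## 1 INTRODUCTION

Observational studies of spillover usually assume that all confounders are recorded. In a social network, however, the traits that make two people friends are often hidden, and the same traits affect their behavior. Such *latent homophily* is in general confounded with influence [18]. A natural remedy is to estimate the hidden traits from the network and adjust for them. This meets two difficulties. First, *the signal is weak*: given a unit's traits, its share of treated neighbors has variance of order $1/d$. Second, *the adjustment is noisy*: $d$ ties locate a unit only to squared error of order $1/d$. The confounding that survives adjustment can therefore be as large as the signal, however many units there are.

McFowland and Shalizi [15] gave the first positive results, for block models and for latent space models with a known link function. They suspected, without proof, that similar results hold for "a somewhat wider class of well-behaved graphon network models" (Section 4 of the arXiv version). Later work covers low-rank or dense networks, or assumes that an adequate embedding is available. To our knowledge, it has remained unknown how smooth a sparse graphon must be and what accuracy is then possible.

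We answer both questions with an idea of Cai et al. [5], who studied networks with observed confounders. They regard propensity weights as imperfect and measure the remaining imbalance by an integral probability metric (IPM). They then remove it by balancing a representation aggregated over the graph. We apply this scheme to hidden positions. Grouping units by an estimated position of accuracy $h$ leaves an IPM of order $h$. Balancing a second, independently measured representation reduces it to order $h^\alpha$, although no position is ever estimated more accurately.

The paper makes three contributions. *First*, we construct balancing weights for unobserved positions and bound their IPM. *Second*, we derive an error bound that requires no known link function, no low rank, and no smoothness of the confounding. *Third*, we prove a lower bound showing that the rate is optimal up to logarithms and that $\alpha=2$ is the threshold.

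## 2 RELATED WORK

**Adjusting for latent homophily.** The closest work is [15]. Nath, Warren and Paul [16] correct for estimation error in the positions of a random dot product graph, with the positions entering the outcome linearly. Hayes and Levin [9] estimate peer effects in noisy low-rank networks. Johnsson and Moon [10] and Auerbach [1] allow nonparametric tie formation in dense networks. Auerbach requires the regressor to vary given the hidden type, and notes that this fails for population peer averages. Cristali and Veitch [6] identify peer effects under conditions on a learned embedding, and Liu and Tchetgen Tchetgen [14] use a negative control. The scale $\sqrt{d/n}$ is known without confounding. It is a lower bound for least squares in [8], and it is attained in randomized experiments on low-rank graphons in [13].

**Weighting, balancing and differencing.** The combination of weights, an IPM and an exposure-independent representation comes from [5]. Several other ingredients are borrowed. Local contrasts that annihilate polynomials are standard in partially linear models with observed covariates [19, 20]. Replicate measurements are a classical remedy for errors in polynomial regressors [7]. Recentering an exposure to obtain an instrument is the approach of [4]. Our determinant estimate is that of Bombieri and Pila [3], and the spectral step is a variant of singular value thresholding [2]. The lower bound uses an integration by parts of Robbins–Tweedie type [17].

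## 3 PROBLEM SETUP

### 3.1 Causal Structure

Consider smoking among students. Student $i$ has hidden traits $u_i$, an observed smoking status $t_i$, and a later outcome $y_i$. The traits may affect both $t_i$ and $y_i$. Friendships may depend on the traits (latent homophily) and on smoking itself (manifest homophily). We want the effect on $y_i$ of the share of $i$'s friends who smoke.

### 3.2 Notations

The types $x_i=(u_i,t_i)\in[0,1]^q\times\{0,1\}$, $i\le n$, are independent with unknown law $\mu$. Given the types, the edges $A_{ij}=A_{ji}$, $i<j$, are independent, with
$$P(A_{ij}=1)=Q_{ij}=\rho\,G(x_i,x_j),\qquad \rho=d/n .$$
The symmetric function $G$ is unknown. Unit $i$ has $N_i$ neighbors, of which $N_i^1$ are treated. Its exposure is $z_i=N_i^1/N_i$, with $z_i=1/2$ if $N_i=0$. We observe $(A,t,y)$.

The *neighborhood propensity* and the *reweighted graphon* are
$$\pi_s(x)=\frac{\int G(x,x')1\{t'=s\}\,d\mu(x')}{\int G(x,x')\,d\mu(x')},\qquad \bar G(x,x')=\frac{G(x,x')}{\pi_{t'}(x)} .$$

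Fix $\alpha>1$ and let $k=\lceil\alpha\rceil-1$. The $C^\alpha$ norm bounds all derivatives of order at most $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$. Throughout,
$$d/\log^2 n\to\infty,\qquad d/n\to0,$$
and $d,q,\alpha$ and the constant $L$ below are known. Constants depend only on $(q,\alpha,L)$. All asymptotic statements are uniform over the model class.

### 3.3 Target Estimand and Assumptions

The target is the spillover effect $\theta$.

**Assumption 1 (Linear spillover).** $y_i=b(x_i)+\theta z_i+e_i$, where $b$ is measurable and $|b|\le L$. Given all types and $A$, the $e_i$ are centered and uncorrelated, with variances at most $L$.

**Assumption 2 (Smooth ties).** The position $u_i$ has a density bounded by $L$, and $1/L\le P(t_i=1)\le1-1/L$. We have $1/L\le G\le L$. For each $(t,t')$, the function $(u,u')\mapsto G((u,t),(u',t'))$ has $C^\alpha$ norm at most $L$.

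**Assumption 3 (Visible positions).** For all $u,v,t$,
$$\|\bar G((u,t),\cdot)-\bar G((v,t),\cdot)\|_{L^2(\mu)}\ge|u-v|/L .$$

The function $b$ absorbs the direct effect of $t_i$ and all confounding. Assumption 3 says that the ties of units at different positions differ in more than their treated share. Section 5 verifies it for standard models. We write $\mathcal P_\alpha$ for the class defined by Assumptions 1–3.

## 4 METHOD

Section 4.1 explains the obstacle. Section 4.2 gives the weights and the error bound, and Section 4.3 gives the lower bound. Section 4.4 constructs the inputs of the estimator.

### 4.1 Revisiting Weighting

For any weights $w_i$, the estimator $\hat\theta=\sum_iw_iy_i/\sum_iw_iz_i$ satisfies
$$\hat\theta-\theta=\frac{\sum_iw_i\,(b(x_i)+e_i)}{\sum_iw_iz_i}.\tag{1}$$
The ideal weight is $z_i-\pi_1(x_i)$, for which the denominator is of order $n/d$. Informally, an error in the propensity is thus magnified by a factor $d$.

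Instead of estimating the propensity, we cancel it by a contrast $c$ within a small group $g$ of units. The imbalance of the contrast is
$$\mathrm{IPM}_\alpha(c)=\sup_{\|f\|_{C^\alpha}\le1}\Big|\sum_{i\in g}c_if(u_i)\Big|.$$
In a group of diameter $h\approx d^{-1/2}$, a simple difference leaves an imbalance of order $h$. Even exact balance of linear functions leaves $h^2\approx1/d$. We must balance higher-order polynomials in positions that we cannot see.

### 4.2 Error Bound with Balancing Weights

Let
$$h=\sqrt{\frac{\log n}{d}}+\Big(\frac{\log n}{n}\Big)^{1/q},\qquad p=\binom{q+k}{q}.$$
Section 4.4 constructs disjoint groups of $p+1$ units. For each grouped unit, it also constructs two representations $R_i^{(1)},R_i^{(2)}\in\mathbb R^{2r}$ and a scaled count $\zeta_i$ of treated neighbors. Here $r$ is a constant. The groups and these three quantities use four disjoint sets of the unit's ties.

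Take a group $g$ and a set $J$ of $q$ coordinates. For $\ell=1,2$, let $V^{(\ell)}$ be the $(p+1)\times p$ matrix of monomials
$$V^{(\ell)}_{i\nu}=\big(R^{(\ell)}_{i,J}/h\big)^\nu,\qquad i\in g,\ |\nu|\le k .$$
Define the contrast $c^{(\ell)}_{gJ}\in\mathbb R^g$ by
$$\langle c^{(\ell)}_{gJ},f\rangle=\det[V^{(\ell)},f]\qquad\text{for all }f\in\mathbb R^g .$$
Its entries sum to zero. It is unchanged if all the $R^{(\ell)}_i$ are translated by the same vector. The weights are
$$w_i=\sum_J\langle c^{(1)}_{gJ},\zeta\rangle\;c^{(2)}_{gJ,i}\qquad(i\in g),\tag{2}$$
and ungrouped units have weight zero.

A determinant with independent rows is unbiased for the determinant of their means. Noise in the representation therefore does not spoil the balance. Let $\mathcal C$ be the $\sigma$-field generated by all types and by everything used to form the groups.

**Lemma 1 (Balance).** With probability $1-o(1)$, for all $g$ and $J$,
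$$\mathrm{IPM}_\alpha\big(E[c^{(1)}_{gJ}\mid\mathcal C]\big)\le Ch^\alpha .$$

Balancing could also remove the signal. We prevent this by making the representation uncorrelated with the exposure to first order.

**Lemma 2 (Relevance).** If $dh^\alpha\to0$, then $\sum_iw_iz_i\ge c\,n/d$ with probability $1-o(1)$.

**Theorem 1.** If $dh^\alpha\to0$, the estimator with weights (2) satisfies, uniformly over $\mathcal P_\alpha$,
$$\hat\theta-\theta=O_P\Big(\sqrt{d/n}+d\,h^\alpha\Big).$$

The first term is sampling error. The second is the IPM multiplied by $d$. When $d\le n^{2/q}$, it is at most $Cd^{1-\alpha/2}\log^\alpha n$.

### 4.3 A Lower-Bound Perspective

The IPM term reflects a limit on all estimators.

**Theorem 2.** Let $L\ge L_0(q,\alpha)$. For all large $n$ and every estimator $\tilde\theta$,
$$\sup_{\mathcal P_\alpha}P\left(|\tilde\theta-\theta|\ge c\max\left\{\sqrt{\frac dn},\ \min\Big(1,\frac{d^{1-\alpha/2}}{\log^{\alpha+2}n}\Big)\right\}\right)\ge\frac13 .$$

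The proof gives the neighborhood propensity a ripple of wavelength just below $d^{-1/2}$. It then finds a function of position whose posterior mean is almost exactly the realized exposure. An outcome driven by this function imitates influence.

**Corollary 1.** Let $L\ge L_0$ and $d=n^\gamma$, with $0<\gamma<1$.

1. If $\alpha<2$, no estimator is uniformly consistent over $\mathcal P_\alpha$.
2. If $\alpha>2$ and $\gamma\le2/q$, the minimax rate is $\sqrt{d/n}+d^{1-\alpha/2}$ up to logarithms. If also $\gamma>1/(\alpha-1)$, it is exactly $\sqrt{d/n}$.

### 4.4 Estimator Structure

Call the first $n_0=\lfloor n/2\rfloor$ units *anchors* and the others *focal units*.

**Feature Module.** Compute a best rank-$\lfloor\sqrt d\rfloor$ approximation $\hat Q$ of the adjacency matrix among the anchors. Cluster the rows of the treated anchors, and separately those of the untreated anchors, by $r$-means. Any constant-factor approximation suffices [11], and $r$ is fixed in Appendix A. This gives classes $C_1,\dots,C_{2r}$, where class $a$ has treatment $t(a)$.

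**Representation Module.** Assign each anchor independently and uniformly to one of four blocks $B_0,\dots,B_3$. For a focal unit $i$, put
$$S^{(\ell)}_{ia}=\frac4{\rho n_0}\sum_{j\in C_a\cap B_\ell}A_{ij}.$$
Reweight these counts by their inverse treatment shares:
$$\Phi(S)_a=S_a\,\frac{\sum_{a'}S_{a'}}{\sum_{a':\,t(a')=t(a)}S_{a'}} .$$
We use this formula near the compact set where $S\ge0$ and both treatment totals lie in $[1/(2L^2),L]$. Elsewhere we extend $\Phi$ to a fixed smooth, compactly supported map. Set
$$R_i^{(\ell)}=\Phi(S_i^{(\ell)})\quad(\ell=0,1,2),\qquad \zeta_i=\sum_{a:\,t(a)=1}S^{(3)}_{ia}.$$

**Grouping Module.** Tile $\mathbb R^{2r}$ by cubes of side $h$. Bin the focal units by $t_i$ and by the cube containing $R_i^{(0)}$. Split each bin, in index order, into groups of $p+1$, and discard the leftovers.

**Estimation Module.** Compute (2) and return $\hat\theta$, or $0$ if its denominator vanishes. Every step takes polynomial time.

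## 5 EXAMPLES

Suppose that ties depend only on positions, as in [15], and that overlap holds: $P(t=1\mid u)$ is bounded away from $0$ and $1$. Then Assumption 3, with a larger $L$, follows from
$$\|G(u,\cdot)-G(v,\cdot)\|_{L^2}\ge c|u-v|.\tag{3}$$
To see this, let $f_u=G(u,\cdot)/\pi_0(u)$ be the restriction of $\bar G$ to untreated partners. By overlap, $\|f_u-f_v\|\le C\|\bar G(u,\cdot)-\bar G(v,\cdot)\|$. Moreover,
$$G(u,\cdot)=f_u\,\frac{E[f_u(u')(1-t')]}{E[f_u(u')]},$$
which is a Lipschitz function of $f_u$.

Condition (3) holds for $G(u,v)=\psi(|u-v|^2)$, for $\psi(\langle u,v\rangle)$, and, when $q=1$, for $\psi(u+v)$. Here $\psi$ is any unknown positive smooth function with nonvanishing derivative. Indeed, the mean value theorem reduces (3) to the linear case, and a law with bounded density has variance bounded below in every direction.

In these models $\alpha$ can be taken arbitrarily large. Theorem 1 then gives the rate $\sqrt{d/n}$ for every $d=n^\gamma$ with $0<\gamma<1$, in every dimension.

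## 6 CONCLUSION

For the treated-share exposure and polynomial degrees up to $n^{2/q}$, influence can be separated from homophily over graphons with more than two derivatives, and not over those with fewer. We have not settled the boundary case $\alpha=2$ or the exact logarithms. When $d>n^{2/q}$, which requires $q\ge3$, our two bounds need not match. Finally, the lower bound lets ties depend on treatments. We do not know whether two derivatives remain necessary in the submodel of Section 5.

## A PRELIMINARIES: THE GROUPS

Define
$$\bar S_a(x)=\frac1{n_0}\sum_{j\in C_a}G(x,x_j),\qquad F(x)=\Phi(\bar S(x)).$$
The map $F$ has bounded $C^\alpha$ norm in $u$. All claims in this appendix hold with probability $1-o(1)$. We use the uniform law of large numbers for bounded equicontinuous families, which follows from Hoeffding's inequality on a finite net.

**Step 1: the classes are small on average.** In this step $A$ and $Q$ are restricted to the anchors. By [12, Theorem 5.2], a graph with independent edges of probability at most $d'/n$, where $d'\ge\log n$, has $\|A-EA\|\le C\sqrt{d'}$ with probability $1-o(1)$. Hence $\|A-Q\|\le C\sqrt d$.

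Let $s=\lfloor\sqrt d\rfloor$. By uniform continuity, some $Q_s$ of rank at most $s$ has $\|Q-Q_s\|_F=o(d)$. Expanding $\|A-\hat Q\|_F^2\le\|A-Q_s\|_F^2$ gives
$$\|\hat Q-Q\|_F\le\|Q_s-Q\|_F+2\sqrt{2s}\,\|A-Q\|=o(d).$$

Divide all rows by $\rho\sqrt{n_0}$. The rows of $\hat Q$ and $Q$ then differ by $o(1)$ in mean square. The distance between rows $j,l$ of $Q$ is $\|G(x_j,\cdot)-G(x_l,\cdot)\|_{L^2(\mu)}+o(1)$, uniformly. If $t_j=t_l$, this norm is comparable to $|u_j-u_l|$. The lower bound follows from Assumption 3, because a row of $\bar G$ is a Lipschitz function of the corresponding row of $G$.

A within-class sum of squares is a weighted sum of pairwise squared distances. Comparing our clustering with a grid partition of the positions therefore gives
$$\frac1{n_0}\sum_a\sum_{j\in C_a}|u_j-\bar u_a|^2\le Cr^{-2/q}+o(1),\tag{4}$$
where $\bar u_a$ is the class mean and $C$ does not depend on $r$.

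**Step 2: $F$ separates positions.** Let $\mu_0$ be the empirical law of the anchors, and define $\bar G_0$ like $\bar G$ with $\mu_0$ in place of $\mu$. Then $F_a(x)=\int_{C_a}\bar G_0(x,\cdot)\,d\mu_0$. For $u\ne v$, put
$$f=\frac{\bar G_0((u,t),\cdot)-\bar G_0((v,t),\cdot)}{|u-v|}.$$
These functions are uniformly bounded and uniformly Hölder of order $\min(\alpha-1,1)$ in position. The empirical propensities converge to $\pi_s$ in $C^1$. Assumption 3 thus gives $\|f\|_{L^2(\mu_0)}\ge1/L-o(1)$, uniformly in $u,v,t$.

By (4), we can fix $r$ so that the projection of $f$ on class-constant functions has norm at least $1/(2L)$. Its squared norm is at most $\|f\|_\infty\sum_a|\int_{C_a}f\,d\mu_0|$. Hence
$$|F(u,t)-F(v,t)|\ge c|u-v|.\tag{5}$$

**Step 3: concentration.** Let $s_i^{(\ell)}$ be the mean of $S_i^{(\ell)}$ given the types, the anchor graph and the blocks. Hoeffding's inequality for the block assignment and Bernstein's inequality for the edges give, for all focal $i$,
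$$|s_i^{(\ell)}-\bar S(x_i)|\le C\sqrt{\frac{\log n}{n}}=o(h),\qquad |S_i^{(0)}-\bar S(x_i)|\le Ch.\tag{6}$$
By (5) and (6), every group has diameter $O(h)$ in position.

The field $\mathcal C$ consists of the types, the anchor graph, the blocks and the edges to $B_0$. Put $d_i=E[N_i\mid\mathcal C]$ and $m_i=E[N_i^1\mid\mathcal C]/d_i$. The same inequalities give
$$d_i\asymp d,\qquad m_i=\pi_1(x_i)+O(h).\tag{7}$$
The treated share of each $s_i^{(\ell)}$ is $m_i+o(1)$.

**Step 4: many groups are nondegenerate.** Let $c^*_{gJ}$ be the contrast built from the vectors $F(x_i)$. We claim that
$$\sum_{g,J}|c^*_{gJ}|^2\ge cn.\tag{8}$$

Condition on the anchor types, the anchor graph and the blocks. The pairs $(x_i,R_i^{(0)})$ are then independent and identically distributed. By (6), they all fall in the $O(h^{-q})$ bins within $Ch$ of the range of $F$. Call such a bin *heavy* if its probability is at least $c_1h^q$. For small $c_1$, at least half of the focal units fall in heavy bins. Only $O(h^{-q})=o(n)$ units are discarded, so heavy bins contain at least $cn$ groups.

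Condition further on all bin memberships. The positions remain independent, and in a heavy bin their density is at most $Ch^{-q}$. Write $\mathrm{Vdm}(v_1,\dots,v_p)=\det[v_i^\nu]_{i\le p,\,|\nu|\le k}$. This is a nonzero, translation-invariant polynomial.

By (5), the positions compatible with a given bin and with (6) lie in a ball of radius $Ch$. Consider the event that the first $p$ members of a group lie in this ball and have $|\mathrm{Vdm}(u_1/h,\dots,u_p/h)|<c_2$. For small $c_2$, its probability in a heavy bin is at most $1/4$. By independence, at least $cn$ groups have $|\mathrm{Vdm}|\ge c_2$.

In such a group,
$$\frac{F(x_i)-F(x_1)}h=DF(x_1)\frac{u_i-u_1}h+o(1).$$
By (5) and the Cauchy–Binet formula, some $J$ has $|\det DF_J(x_1)|\ge c$. Let $D=\sum_{|\nu|\le k}|\nu|$. Applying a linear map $T$ to all points multiplies $\mathrm{Vdm}$ by $(\det T)^{D/q}$. So the last entry of $c^*_{gJ}$ is bounded away from zero, which proves (8).

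In Appendices B and C, expectations are conditional on $\mathcal C$, on the event that (5)–(8) hold.

## B PROOF OF LEMMA 1

**Means are smooth in position.** Let $\varphi$ be smooth with bounded derivatives. The mean $E\varphi(S_i^{(1)})$ is a multilinear polynomial in the numbers $G(x_i,x_j)$, $j\in B_1$, and this polynomial is the same for all focal $i$.

A mixed partial derivative of order $m$ equals $\rho^m$ times an expected $m$-fold difference of $\varphi$, with steps $4/(\rho n_0)$. It is therefore $O(n^{-m})$. So the derivatives of order at most $k+1$ are bounded multilinear forms on $\ell_\infty$.

The map $u\mapsto(G((u,t),x_j))_j$ has bounded $C^\alpha$ norm into $\ell_\infty$. By the chain rule, $E\varphi(S_i^{(1)})$ is, for each value of $t_i$, a function of $u_i$ with bounded $C^\alpha$ norm.

**The determinant is small.** Members of a group share their treatment. Hence $E(R^{(1)}_{i,J})^\nu=f_\nu(u_i)$ for functions with $\|f_\nu\|_{C^\alpha}\le C$. The rows of $V^{(1)}$ are independent, so for $\|f\|_{C^\alpha}\le1$,
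$$\sum_{i\in g}E[c^{(1)}_{gJ,i}]\,f(u_i)=h^{-D}\det\big[(f_\nu(u_i))_\nu,\ f(u_i)\big]_{i\in g}.$$

Expand each of the $p+1$ columns by Taylor's theorem at $u_1$. Each becomes a bounded combination of the $p$ columns $((u_i-u_1)^\nu)_i$, plus a remainder of size $O(h^\alpha)$.

Now expand the determinant multilinearly. A nonzero term uses each monomial column at most once. It therefore contains $j\ge1$ remainders and omits $j-1$ monomials. Each omitted monomial has degree at most $k<\alpha$, so the term is $O(h^{D+\alpha})$. ∎

## C PROOFS OF LEMMA 2 AND THEOREM 1

Write $X=O_*(a)$ if every fixed $L^m$ norm of $X$ is $O(a)$. Rosenthal's inequality gives $S_i^{(\ell)}-s_i^{(\ell)}=O_*(d^{-1/2})$ for $\ell=1,2,3$.

Fix $g$ and $J$, and drop them from the notation. Translate the representations by $-F(x_1)$, where $1$ is the first member of $g$. Put $\xi=\langle c^{(1)},\zeta\rangle$ and $\tilde\xi=\xi-E\xi$. Since $V^{(1)}$ has a constant column,
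$$\xi=h\det W,\qquad W=\big[V^{(1)},\ (\zeta-E\zeta_1)/h\big].$$
By (6), the entries of $W$ and $V^{(2)}$ are $O_*(1)$. They differ from their means by $O_*(1/(h\sqrt d))$, and $h\sqrt d\to\infty$. It follows that
$$c^{(\ell)}=O_*(1),\qquad Ec^{(\ell)}=c^*+o(1),\qquad \tilde\xi=O_*(d^{-1/2}).\tag{9}$$
The vector $\zeta$ is independent of $c^{(1)}$, and $E\zeta_i$ is a function of $u_i$ with bounded $C^\alpha$ norm. Lemma 1 therefore gives
$$E\xi=O(h^\alpha).\tag{10}$$

**Proof of Lemma 2.** Linearize the exposure by
$$\lambda_i=\frac{N_i^1-m_iN_i}{d_i}=\frac1{d_i}\sum_{j\notin B_0,\,j\ne i}(A_{ij}-Q_{ij})(t_j-m_i).$$
Then $\lambda_i=O_*(d^{-1/2})$. Since $P(N_i<d_i/2)\le e^{-cd}$, also $z_i-m_i=O_*(d^{-1/2})$. Consequently
$$z_i-m_i-\lambda_i=(z_i-m_i)(1-N_i/d_i)=O_*(1/d).$$

Split $\lambda=\lambda^{(1)}+\lambda^{(3)}+\lambda'$ according to whether $j$ lies in $B_1$, in $B_3$, or elsewhere. The contribution of $(g,J)$ to $\sum_iw_iz_i$ is
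$$\tilde\xi\,\langle c^{(2)},\lambda^{(1)}+\lambda^{(3)}\rangle+\tilde\xi\,\langle c^{(2)},m+\lambda'\rangle+\Big[\tilde\xi\,\langle c^{(2)},z-m-\lambda\rangle+E\xi\,\langle c^{(2)},z\rangle\Big].\tag{11}$$

The entries of $c^{(2)}$ sum to zero. By (7), both $\langle c^{(2)},z\rangle$ and $\langle c^{(2)},m+\lambda'\rangle$ are therefore $O_*(h)$. The bracket in (11) has $L^1$ norm $O(d^{-3/2}+h^{\alpha+1})=o(1/d)$.

Given all edges except those from focal units to $B_1\cup B_3$, the middle terms of (11) are centered and independent across groups. Their sum is $O_P(h\sqrt{n/d})=o_P(n/d)$.

The first terms are independent across groups and are $O_*(1/d)$. Their sum is within $O_P(\sqrt n/d)$ of its mean. The mean of one term is
$$\sum_{i\in g}E[c_i^{(2)}]\Big(\mathrm{Cov}(\xi,\lambda_i^{(3)})+\mathrm{Cov}(\xi,\lambda_i^{(1)})\Big).$$
By independence, $\mathrm{Cov}(\xi,\lambda_i^{(3)})=E[c_i^{(1)}]\,\sigma_i$, where
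$$\sigma_i=\frac{4(1-m_i)}{\rho n_0d_i}\sum_{j\in B_3,\,t_j=1}Q_{ij}(1-Q_{ij})\asymp\frac1d .$$

It remains to show that $\mathrm{Cov}(\xi,\lambda_i^{(1)})=o(1/d)$. Write $S=S_i^{(1)}$ and $s=s_i^{(1)}$, and let $\bar m$ be the treated share of $s$. Multiplying each $s_a$ by $1+\tau(t(a)-\bar m)$ preserves the total and the proportions within each treatment. It therefore preserves $\Phi$, so $D\Phi(s)$ annihilates the vector $(s_a(t(a)-\bar m))_a$. On the other hand,
$$\mathrm{Cov}(S_a,\lambda_i^{(1)})=\frac{s_a(t(a)-m_i)}{d_i}+O(\rho/d),\qquad m_i=\bar m+o(1).$$
Hence $\mathrm{Cov}(D\Phi(s)S,\lambda_i^{(1)})=o(1/d)$.

By Taylor's theorem, $V^{(1)}_{i\nu}$ is a constant, plus a combination of the coordinates of $D\Phi(s)S$ with coefficients $O(1/h)$, plus $O_*(1/(h^2d))$. So
$$\mathrm{Cov}(V^{(1)}_{i\nu},\lambda_i^{(1)})=o\Big(\frac1{hd}\Big)+O\Big(\frac1{h^2d^{3/2}}\Big)=o\Big(\frac1{hd}\Big).$$
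Expand $\xi=h\det W$ along row $i$. The cofactors are $O_*(1)$ and independent of the edges of $i$, and $\zeta_i$ is independent of $\lambda_i^{(1)}$. This gives $\mathrm{Cov}(\xi,\lambda_i^{(1)})=o(1/d)$.

By (9), the first term of (11) has mean $\sum_i(c_i^*)^2\sigma_i+o(1/d)$. Summing over $g$ and $J$ and applying (8) proves the lemma. ∎

**Proof of Theorem 1.** We have $\sum_iw_ib(x_i)=\sum_{g,J}\xi\,\langle c^{(2)},b\rangle$, and $\xi$ is independent of $c^{(2)}$. By (9) and (10), each term has mean $O(h^\alpha)$ and second moment $O(1/d)$. Groups are independent, so the sum is $O_P(nh^\alpha+\sqrt{n/d})$.

Also $E\sum_iw_i^2=O(n/d)$, so Assumption 1 gives $\sum_iw_ie_i=O_P(\sqrt{n/d})$. Insert these bounds and Lemma 2 into (1). ∎

## D PROOF OF THEOREM 2

**Construction.** For a large constant $C_0$, put
$$M=C_0\log n,\qquad \eta=\frac1{M\sqrt d},\qquad \varepsilon=\eta^\alpha,\qquad r_0=\frac Md .$$
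Call a quantity *negligible* if it is at most $n^{C}e^{-cM}$ for large $n$, with $C,c$ independent of $C_0$. We take $C_0$ so large that all negligible quantities below are at most $1/n$. Define
$$\phi(\beta)=\frac1{(1+e^{M(1/4-\beta)})(1+e^{M(\beta-3/4)})},\qquad \omega(s)=e^{-1/\cos^2s},$$
with $\omega=0$ where $\cos s=0$. Then $|(\log\phi)'|\le M$, and $\phi\le e^{-M/5}$ outside $[1/20,19/20]$.

Write $u=(\beta,v)$ with $v\in[0,1]^{q-1}$. Let $\beta,v,t$ be independent, with $v$ and $t$ uniform. Let $\beta$ have density $\phi(\beta)\omega(\beta/\eta)/Z$ on $[0,1]$, and note that $Z\ge c$. Set
$$g(\beta,t')=e^\beta\big(1+(2t'-1)\varepsilon\sin(\beta/\eta)\big),$$
$$\Gamma(x,x')=g(\beta,t')\,g(\beta',t)\,(1+\langle v,v'\rangle),\qquad G=\frac\Gamma{1+\rho\Gamma}.$$

Assumption 2 holds because $\varepsilon\sin(\beta/\eta)$ has bounded $C^\alpha$ norm. Since $\varepsilon/\eta\to0$ and $\rho\to0$, $\bar G$ converges in $C^1$ to $2e^{\beta+\beta'}(1+\langle v,v'\rangle)$. The $L^2(\mu)$ distance between two rows of this limit is at least a constant times the distance between the vectors $(e^\beta,e^\beta v)$. So Assumption 3 holds for large $n$.

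Put $\chi_i=2z_i-1$ and $B=1+M^2/(\varepsilon d)$. Let $\mathcal H_i$ be generated by $A$ and by all coordinates of all types except $\beta_i$. We will find a function $\kappa$ with
$$|\kappa|\le CB,\qquad E\big(E[\kappa(x_i)\mid\mathcal H_i]-\chi_i\big)^2\le CB^2/n.\tag{12}$$

**Step 1: integration by parts.** Fix all type coordinates except $\beta_i$. For now, treat the phase $s$ as a variable separate from $\beta$. The odds of the edge $ij$ are
$$o_j(\beta,s)=\rho\gamma_je^\beta\big(1+(2t_j-1)\varepsilon\sin s\big),\qquad \gamma_j=g(\beta_j,t_i)(1+\langle v_i,v_j\rangle).$$
A vector $a$ of edges at $i$ has probability $P_{\beta,s}(a)=\mathcal Le^{-H}$, where
$$\mathcal L=\prod_jo_j^{a_j},\qquad H=\sum_j\log(1+o_j).$$
Let $N$ and $\chi$ be the degree and centered exposure determined by $a$. Define the smooth periodic function
$$\psi(s)=\frac{\omega(s)(1-\varepsilon^2\sin^2s)}{\varepsilon\cos s}.$$
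Direct calculation gives
$$\psi\,\partial_s\mathcal L=\omega N(\chi-\varepsilon\sin s)\,\mathcal L,\qquad e^{-Nr}\mathcal L(\beta,s)=\mathcal L(\beta-r,s).$$

Multiply the first identity by $e^{-H}$ and integrate by parts over a period of $s$. Then multiply by $\phi(\beta)\int_0^{r_0}e^{-Nr}dr$ and use the second identity. This gives
$$(1-e^{-Nr_0})\oint\phi\,\omega\,(\chi-\varepsilon\sin s)P_{\beta,s}(a)\,ds=-\int_0^{r_0}\!\!\oint\phi(\beta)\,\partial_s(\psi e^{-H})(\beta,s)\,\mathcal L(\beta-r,s)\,ds\,dr.\tag{13}$$
Define
$$K(\beta,s)=\phi\,\omega\,\varepsilon\sin s-\int_0^{r_0}\phi(\beta+r)\big[\psi'(s)-\psi(s)\,\partial_sH(\beta+r,s)\big]e^{H(\beta,s)-H(\beta+r,s)}dr,$$
and put $f_a=(K-\chi\phi\omega)P_{\beta,s}(a)$.

Integrate (13) over $\beta\in[0,1]$, and substitute $\beta\to\beta+r$ on the right. After summing absolute values over $a$, the change of integration limits is negligible, because $\phi\le e^{-M/5}$ near $0$ and $1$. The term with $e^{-Nr_0}$ is also negligible, because $Ee^{-Nr_0}\le e^{-cM}$. Hence
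$$\sum_a\Big|\int_0^1\!\!\oint f_a(\beta,s)\,ds\,d\beta\Big|\quad\text{is negligible.}\tag{14}$$

**Step 2: restoring $s=\beta/\eta$.** Each $f_a$ is analytic in $\beta$ on the rectangle $0\le\operatorname{Re}\beta\le1$, $|\operatorname{Im}\beta|\le d^{-1/2}$. Since $M/\sqrt d\to0$, we have $|\phi(\beta)|\le2\phi(\operatorname{Re}\beta)$ throughout this strip. Since $\operatorname{Re}o_j>0$, we have $|e^{H(\beta,s)-H(\beta+r,s)}|\le1$. Finally,
$$\sum_a|P_{\beta,s}(a)|=\prod_j\frac{1+|o_j|}{|1+o_j|}\le e^{Cd(\operatorname{Im}\beta)^2}\le C.$$
The remaining factors, and those produced by differentiating in $s$, are polynomially bounded in $n$. So $\sum_a|\partial_sf_a|\le n^C$ on the rectangle, and this sum is at most $n^Ce^{-M/5}$ on the vertical sides.

Expand $f_a=\sum_lf_{a,l}(\beta)e^{\mathrm ils}$. For $l\ne0$, the sum $\sum_a|f_{a,l}|$ obeys the same two bounds divided by $|l|$. In $\int_0^1f_{a,l}(\beta)e^{\mathrm il\beta/\eta}d\beta$, move the contour to $\operatorname{Im}\beta=\operatorname{sign}(l)\,d^{-1/2}$. Summed over $a$, the horizontal side contributes at most $n^Ce^{-|l|M}$. The vertical sides contribute at most $2n^Ce^{-M/5}/l^2$. Summing over $l\ne0$ and using (14) for $l=0$, we find that
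$$\sum_a\Big|\int_0^1f_a(\beta,\beta/\eta)\,d\beta\Big|\quad\text{is negligible.}$$
Put $\kappa_H=K/(\phi\omega)$. By Bayes' rule, the last display says that
$$E\big|E[\kappa_H(\beta_i,\beta_i/\eta)\mid\mathcal H_i]-\chi_i\big|\quad\text{is negligible.}\tag{15}$$

**Step 3: a bounded function of one type.** For $\beta\in[0,1]$ and $0\le r\le r_0$,
$$\frac{\phi(\beta+r)}{\phi(\beta)}\le C,\qquad H(\beta+r,s)-H(\beta,s)\ge cdr,$$
$$\frac{|\psi'|}\omega\le\frac C{\varepsilon\cos^4s},\qquad \frac{|\psi\,\partial_sH|}\omega\le Cd .$$
Therefore $|\kappa_H|\le CB$ on $\mathcal S=\{\cos^2s\ge1/M\}$. Off $\mathcal S$, the function $K$ is negligible because it carries the factor $\omega$. So (15) also holds for $\kappa_H1_{\mathcal S}$. The difference in (15) is then bounded by $CB$, so its second moment is at most $CB/n$.

The function $H$ depends on the other units. Let $\bar H$ be its mean over their types, with $(v_i,t_i)$ fixed, and define
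$$\kappa(x_i)=(\kappa_{\bar H}1_{\mathcal S})(\beta_i,\beta_i/\eta).$$
The four bounds above also hold for $\bar H$, so $|\kappa|\le CB$.

At each $(\beta,s)$, both $\partial_\beta(H-\bar H)$ and $(\psi/\omega)\,\partial_s(H-\bar H)$ are sums of $n-1$ independent centered terms of size $O(\rho)$. Their $L^2$ norms are $O(d/\sqrt n)$. The exponential factors in $\kappa_H$ and $\kappa_{\bar H}$ therefore differ by $O(e^{-cdr}\,rd/\sqrt n)$ in $L^2$. Integrating over $r$ gives
$$\|\kappa_H(\beta,s)-\kappa_{\bar H}(\beta,s)\|_{L^2}\le CB/\sqrt n\qquad(s\in\mathcal S).$$
Since $\beta_i$ is independent of the other coordinates, conditional Jensen's inequality now proves (12).

**Step 4: two models.** Both models use the network constructed above. Given the types and $A$, the outcomes $y_i\in\{-1,1\}$ are independent.

- Under $P_0$, the mean of $y_i$ is $\delta\kappa(x_i)$, so $\theta=0$.
- Under $P_1$, the mean of $y_i$ is $\delta\chi_i$, so $\theta=2\delta$.

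With $\delta=c/B$ for a small $c$, both means lie in $[-1/2,1/2]$, and both models belong to $\mathcal P_\alpha$.

Under $P_0$, the outcomes $y_1,\dots,y_{i-1}$ are independent of $\beta_i$ given $\mathcal H_i$. By the tower property, the mean of $y_i$ given $(A,t,y_1,\dots,y_{i-1})$ is a conditional expectation of $\delta E[\kappa(x_i)\mid\mathcal H_i]$. Under $P_1$ this mean is $\delta\chi_i$. The law of $(A,t)$ is the same in both models. The chain rule for relative entropy and (12) give
$$\mathrm{KL}(P_0\,\|\,P_1)\le\frac43\delta^2\sum_iE\big(E[\kappa(x_i)\mid\mathcal H_i]-\chi_i\big)^2\le C\delta^2B^2$$
for the laws of the observed data.

For small $c$, Pinsker's inequality bounds the total variation distance by $1/3$. Every estimator then errs by at least $\delta$ with probability at least $1/3$ under one of the two models. Moreover,
$$\delta\asymp\min\big(1,\ d^{1-\alpha/2}/\log^{\alpha+2}n\big).$$

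For the term $\sqrt{d/n}$, repeat Step 4 with $\varepsilon=0$ and $\kappa=0$. The treatments are then independent of $A$, so $E\chi_i^2\le C/d$. The relative entropy is at most $C\delta^2n/d$, and we take $\delta=c\sqrt{d/n}$. ∎

## REFERENCES

[1] E. Auerbach. Identification and estimation of a partially linear regression model using network data. *Econometrica*, 2022. arXiv:1903.09679.

[2] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 2015.

[3] E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Mathematical Journal*, 1989.

[4] K. Borusyak and P. Hull. Nonrandom exposure to exogenous shocks. *Econometrica*, 2023.

[5] R. Cai, Z. Yang, W. Chen, Y. Yan and Z. Hao. Generalization bound for estimating causal effects from observational network data. arXiv:2308.04011, 2023.

[6] I. Cristali and V. Veitch. Using embeddings for causal estimation of peer influence in social networks. *NeurIPS*, 2022.

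[7] J. Hausman, W. Newey, H. Ichimura and J. Powell. Identification and estimation of polynomial errors-in-variables models. *Journal of Econometrics*, 1991.

[8] A. Hayes and K. Levin. Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772, 2024.

[9] A. Hayes and K. Levin. Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204, 2026.

[10] I. Johnsson and H. R. Moon. Estimation of peer effects in endogenous social networks: control function approach. *Review of Economics and Statistics*, 2021.

[11] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 2004.

[12] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 2015.

[13] S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics*, 2022.

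[14] L. Liu and E. Tchetgen Tchetgen. Regression-based negative control of homophily in dyadic peer effect analysis. arXiv:2002.06521, 2020.

[15] E. McFowland III and C. R. Shalizi. Estimating causal peer influence in homophilous social networks by inferring latent locations. *Journal of the American Statistical Association*, 2023. arXiv:1607.06565.

[16] S. Nath, K. Warren and S. Paul. Identifying peer influence in therapeutic communities adjusting for latent homophily. arXiv:2203.14223, 2022.

[17] H. Robbins. An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium*, 1956.

[18] C. R. Shalizi and A. C. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research*, 2011.

[19] L. Wang, L. D. Brown and T. T. Cai. A difference based approach to the semiparametric partial linear model. *Electronic Journal of Statistics*, 2011.

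[20] A. Yatchew. An elementary estimator of the partial linear model. *Economics Letters*, 1997.
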